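# When submodular relaxation attains the LP bound in Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular relaxation (SMR) bounds the minimum energy of a discrete Markov random field (MRF) from below using one Lagrange multiplier per node. Osokin and Vetrov proved that this bound equals the standard LP bound if all potentials are permuted $\mathcal P^n$-Potts. We replace their sufficient condition by a necessary and sufficient one, valid for any order and any number of labels. For a potential outside the resulting class there are unary terms on which every submodular relaxation of the indicator encoding falls short, even one tuned to the instance. We describe the class explicitly for pairwise and label-symmetric potentials and find the exact threshold for the robust $\mathcal P^n$-Potts model. For arbitrary sparse potentials we recover the LP bound with additional multipliers.

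## 1 Introduction

Many tasks in computer vision and machine learning are solved by minimizing the energy of an MRF. Since the minimization is NP-hard, much of the work on it concerns lower bounds. The usual benchmark is the standard LP relaxation, whose dual has a variable for every potential, incident node and label [3].

The SMR method of Osokin and Vetrov [1] is more economical. It writes the energy as a submodular function of label indicators and relaxes only the constraints that give each node one label. Their main theorem [1, Th. 5] identifies the resulting bound for sparse pattern-based potentials. They deduce that it equals the standard LP bound when any two patterns of a potential differ at every node [1, Th. 6]. These results do not cover the robust potentials used in their experiments, and they leave open whether a better submodular representation could enlarge the class.

We determine the whole class. Our results are as follows.

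- A submodular representation attains the LP bound for all unary terms if and only if its monomials have a combinatorial property that we call *resolvability* (theorem 1). Theorem 6 of [1] is a special case.
- Allowing the representation to depend on the unary terms does not enlarge the class (theorem 2).
- For label-symmetric potentials the criterion reduces to chordality and a Helly condition (theorem 3). In particular, the robust $\mathcal P^n$-Potts potential with $n$ nodes, $k\ge3$ labels and truncation $Q\le n-1$ belongs to the class if and only if $k(\lceil Q\rceil-1)<n$.
- For any sparse potential the LP bound is attained with additional multipliers whose number is bounded in terms of the number of patterns alone (theorem 4).

Sec. 2 discusses earlier work and sec. 3 fixes notation. Sec. 4 describes SMR for general submodular representations. The results are in sec. 5, and sec. 6 concludes. Three lemmas are proved in the appendices.

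## 2 Related works

**Submodular extensions.** For pairwise associative MRFs the equality of the two bounds goes back to Osokin, Vetrov and Kolmogorov [2]. Chekuri and Ene [6] used the Lovász extension to relax sums of submodular functions, one per label. Zhang et al. [7] and Pansari et al. [8] used submodular extensions to estimate marginals. The latter paper relates extensions to LP relaxations and finds worst-case optimal ones for the Potts and hierarchical Potts models. Our question is which potentials have an extension that never loses against the LP.

**Roof duality.** With two labels, SMR is closely related to generalized roof duality. Kolmogorov [9] showed that the roof dual is optimal for quadratic functions and gave a function of four variables with no tight submodular relaxation. Kahl and Strandmark [10] optimize the relaxation for each instance, and Windheuser et al. [11] treat ordered labels. Theorem 2 permits this kind of instance-dependent choice.

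**Perfect graphs and linearizations.** Jebara [12] and Weller and Jebara [13] reduce inference to a stable set problem on a graph of conflicting partial labelings, which is tractable when the graph is perfect. We borrow this graph and apply it to monomials with coefficients of either sign. Resolvability is modelled on the colouring property of Lovász's normal hypergraphs [14]. For binary polynomials with arbitrary coefficients, the termwise linearization is exact precisely on Berge-acyclic hypergraphs [15], [16]. Pairwise intersecting hyperedges with distinct labels are a familiar source of integrality gaps, see e.g. [17]. They also appear in our lemma 4.

## 3 Notation and preliminaries

**Notation.** Let $\mathcal V$ be a finite set of nodes and $\mathcal P$ a set of $k\ge2$ labels. An energy is a sum $E(x)=\sum_{C\in\mathcal C}\theta_C(x_C)$ of potentials $\theta_C:\mathcal P^C\to\mathbb R$.

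When discussing a single potential $\theta$ on $C$ we put $n=|C|$ and $U=C\times\mathcal P$. Subsets of $U$ are identified with their indicator vectors, and a labeling $x$ with the set $\{(i,x_i):i\in C\}$. A *partial labeling* is a subset of a labeling. Two partial labelings *conflict* if they give different labels to some node. The convex hull of the labelings is
$$\Delta_C=\Big\{y\in[0,1]^U:\ \sum_p y_{ip}=1\ \ \forall i\in C\Big\}.$$
A vector $w\in\mathbb R^U$ defines unary terms $w(Y)=\sum_{e\in Y}w_e$. We write $Y+e$ for $Y\cup\{e\}$.

**Set functions.** Every $F:2^U\to\mathbb R$ has a unique expansion $F(Y)=\sum_{S\subseteq Y}a_S$. Its *monomials* are the members of
$$\mathcal M(F)=\{S\subseteq U:\ |S|\ge2,\ a_S\ne0\}.$$
Its Lovász extension to $[0,1]^U$ is
$$\hat F(y)=\int_0^1F(\{e:y_e\ge t\})\,dt=a_\emptyset+\sum_{S\ne\emptyset}a_S\min_{e\in S}y_e.\tag{1}$$
If $F$ is submodular, then $\hat F$ is convex and piecewise linear [18]. We also use Edmonds' greedy construction (see [19]). If $F$ is submodular, $F(\emptyset)=0$ and $A\subseteq W\subseteq U$, then some $b\in\mathbb R^W$ satisfies $b(Y)\le F(Y)$ for all $Y\subseteq W$, with equality at $A$ and at $W$.

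**The standard LP relaxation.** The convex envelope of a potential is
$$\check\theta(y)=\min\{\mathbb E\,\theta(x):\ x\text{ is a random labeling with }\mathbb E\,x=y\},\qquad y\in\Delta_C.$$
The standard relaxation [3] has value
$$\mathrm{LP}(E)=\min_{y\in\Delta_{\mathcal V}}\sum_C\check\theta_C(y_C).\tag{2}$$
For one potential with unary terms, $\mathrm{LP}(\theta+w)=\min_x(\theta(x)+w(x))$.

**Graphs.** A graph is *perfect* if the chromatic and clique numbers agree on every induced subgraph. In a perfect graph, every nonnegative vector with sum at most 1 on each clique is a convex combination of indicators of stable sets [20].

A graph is *chordal* if it has no induced cycle of length at least 4. Chordal graphs are perfect, and by Gavril's theorem they are exactly the intersection graphs of subtrees of a tree. Pairwise intersecting subtrees have a common vertex. These three facts can be found in [21].

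## 4 Submodular relaxation

### 4.1 Extensions and lower bounds

An *extension* of $\theta$ is a submodular function $F:2^U\to\mathbb R$ that equals $\theta$ on labelings. Constructions with auxiliary binary variables are included, because minimizing them out preserves submodularity.

Given extensions $F_C$ of all potentials, put $F=\sum_CF_C$. SMR maximizes the dual function
$$D(\lambda)=\min_{y\in\{0,1\}^{\mathcal V\times\mathcal P}}\Big(F(y)+\sum_i\lambda_i\Big(\sum_py_{ip}-1\Big)\Big).$$
By (1), this minimum is unchanged if we replace $F$ by $\hat F$ and let $y$ range over the solid cube. LP duality then gives the known formula (cf. [6], [8])
$$\mathrm{SMR}(F):=\max_\lambda D(\lambda)=\min_{y\in\Delta_{\mathcal V}}\sum_C\hat F_C(y_C).\tag{3}$$
The same argument applies when further binary variables are kept and further feasible linear constraints are relaxed. Those constraints then appear in the minimum on the right.

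Jensen's inequality gives $\hat F_C\le\check\theta_C$, so $\mathrm{SMR}(F)\le\mathrm{LP}(E)$.

### 4.2 High-order MRFs

A *sparse pattern-based* potential [3], [5] takes values $-\gamma_d<0$ on a set $\mathcal D$ of labelings and vanishes elsewhere. In [1] it is extended by $-\sum_d\gamma_d\prod_{e\in d}y_e$. For this extension, (3) is [1, Th. 5]. The potential is *permuted $\mathcal P^n$-Potts* if its patterns are pairwise disjoint subsets of $U$.

A *robust* potential with weights $v_\ell\ge0$ has the form
$$\theta(x)=\sum_{d\in\mathcal D}\min\Big(0,\,-\gamma_d+\sum_{\ell\in C}v_\ell[x_\ell\ne d_\ell]\Big).\tag{4}$$
Its *natural extension* replaces $[x_\ell\ne d_\ell]$ by $1-y_{\ell d_\ell}$ and can be minimized by a graph cut [1]. The *robust $\mathcal P^n$-Potts* potential [4], in the form used in [1], is the case where $\mathcal D$ consists of the $k$ constant labelings, $\gamma_d=\gamma>0$ and $v_\ell=\gamma/Q$.

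## 5 Theoretical analysis

### 5.1 Definitions and basic properties

**Definition 1.** An extension $F$ of $\theta$ is *exact* if $\hat F=\check\theta$ on $\Delta_C$.

**Definition 2.** An *$m$-list*, $1\le m\le k$, is a set $W\subseteq U$ with exactly $m$ labels at each node. A family $\mathcal M$ of subsets of $U$ is *resolvable* if, for every $m$, every $m$-list $W$ can be partitioned into $m$ labelings so that each member of $\mathcal M$ contained in $W$ lies inside one of them. An extension $F$ is resolvable if $\mathcal M(F)$ is.

**Definition 3.** An extension $F$ is *label-disjoint* if every connected component of the hypergraph $(U,\mathcal M(F))$ is a partial labeling.

Taking $W=U$ shows that resolvable extensions are label-disjoint.

We say that a labeling $x\subseteq W$ *splits $F$ on $W$* if every monomial of $F$ contained in $W$ lies in $x$ or in $W\setminus x$. Two observations will be used repeatedly.

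**Completion.** Any collection of at most $m$ pairwise disjoint partial labelings inside an $m$-list extends to a partition of the list into $m$ labelings. To see this, add empty sets until there are $m$ members. Then, at each node, distribute the unused labels among the members that have no label there.

**Peeling.** If every list $W$ contains a labeling that splits $F$ on $W$, then $F$ is resolvable. This follows by induction on $m$, because removing a labeling from an $m$-list leaves an $(m-1)$-list.

### 5.2 Tightness of the lower bounds

#### 5.2.1 A fixed extension

**Theorem 1.** *For an extension $F$ of a potential $\theta$ the following are equivalent.*

*(a) $F$ is exact.*

*(b) $\mathrm{SMR}(F+w)=\mathrm{LP}(\theta+w)$ for all $w\in\mathbb R^U$.*

*(c) $F$ is resolvable.*

*(d) All monomials of $F$ are partial labelings. The conflict graph on the monomials and the singletons of $U$ is perfect. For each of its cliques there is a node to which all members of the clique give pairwise different labels.*

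*Consequently, if all potentials of an energy are represented by resolvable extensions, the maximum of the SMR dual equals the value of the standard LP relaxation.*

*Proof.* Two lemmas are needed.

**Lemma 1.** *For each $y\in\Delta_C$ there is $w\in\mathbb R^U$ such that every extension $G$ of $\theta$ with $\mathrm{SMR}(G+w)=\mathrm{LP}(\theta+w)$ satisfies $\hat G(y)=\check\theta(y)$.*

Indeed, the polyhedral convex function $\check\theta$ has a subgradient $-w$ at $y$. By (2) and (3),
$$\hat G(y)+\langle w,y\rangle\ge\mathrm{SMR}(G+w)=\mathrm{LP}(\theta+w)=\check\theta(y)+\langle w,y\rangle.$$
The opposite inequality always holds.

**Lemma 2.** *Let $W$ be an $m$-list and $u_W=\mathbf 1_W/m$. Let $G$ be an extension with $\hat G(u_W)=\check\theta(u_W)$. Then every labeling in the support of a distribution attaining $\check\theta(u_W)$ is contained in $W$ and splits $G$ on $W$.*

The proof of lemma 2 is in appendix A.

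Formulas (2) and (3) give (a)⇒(b), and lemma 1 gives the converse. Lemma 2 and peeling give (a)⇒(c).

(c)⇒(d). The list $W=U$ shows that all monomials are partial labelings. Take a nonempty family $\mathcal A$ of vertices of the conflict graph. Let $m$ be the largest number of labels that its union has at one node. Enlarge the union to an $m$-list and resolve this list. Members of $\mathcal A$ lying in the same labeling do not conflict, so $\mathcal A$ is $m$-colourable.

At a node with $m$ labels, choose for each label a member of $\mathcal A$ that uses it there. These $m$ members are distinct and form a clique. Hence the graph is perfect. If $\mathcal A$ is itself a clique, then $m$-colourability gives $|\mathcal A|\le m$. The chosen members therefore exhaust $\mathcal A$, which proves the last part of (d).

(d)⇒(a). Fix $y\in\Delta_C$ and put $z_S=\min_{e\in S}y_e$ for each vertex $S$ of the conflict graph. The members of a clique give distinct labels to some node $i$, so their total weight is at most $\sum_py_{ip}=1$. By perfection there is a random stable set $\mathcal I$ with $\Pr(S\in\mathcal I)=z_S$ for all $S$.

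The $k$ singletons at a node form a clique of weight 1. Thus $\mathcal I$ contains exactly one of them with probability 1. The selected singletons define a random labeling $x$ with $\mathbb E\,x=y$. A member of $\mathcal I$ conflicts with none of these singletons and so lies in $x$. Therefore
$$z_S\le\Pr(S\subseteq x)\le\min_{e\in S}\Pr(e\in x)=z_S .$$
Whatever the signs of the coefficients, (1) now gives
$$\check\theta(y)\le\mathbb E\,F(x)=\sum_Sa_S\Pr(S\subseteq x)=\hat F(y).$$
Hence $F$ is exact. The final assertion follows by comparing (2) and (3). ∎

For a sparse potential of order at least 2, the monomials of the extension in sec. 4.2 are the patterns. They are resolvable exactly when they are pairwise disjoint: use completion in one direction and $W=U$ in the other. So theorem 1 contains [1, Th. 6].

For fixed $k$, condition (d) can be tested in time polynomial in $n$ and $|\mathcal M(F)|$. It suffices to inspect cliques with at most $k+1$ members, and perfect graphs can be recognized in polynomial time [22], [23].

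#### 5.2.2 Extensions tuned to the instance

A potential has many extensions, and one could try to choose among them after seeing the unary terms. The next theorem shows that this does not enlarge the class. It also shows that a single label-disjoint extension decides membership.

**Theorem 2.** *For every potential $\theta$ exactly one of the following holds.*

1. *$\theta$ has a label-disjoint extension, and all its label-disjoint extensions are resolvable.*
2. *There is $w\in\mathbb R^U$ such that $\mathrm{SMR}(H)<\mathrm{LP}(\theta+w)$ for every extension $H$ of $\theta+w$.*

*Proof.* The key step transfers information from one extension to another.

**Lemma 3.** *Let $F$ and $G$ be extensions of $\theta$, with $F$ label-disjoint. If a labeling splits $G$ on a list $W$, then it splits $F$ on $W$.*

The proof of lemma 3 is in appendix B.

By theorem 1 the alternatives exclude each other. Suppose that the second fails. The extensions of $\theta+w$ are the functions $G+w$ with $G$ an extension of $\theta$. Hence lemma 1 provides, for every list $W$, an extension $G_W$ with $\hat G_W(u_W)=\check\theta(u_W)$.

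First take $W=U$. All coordinates of $u_U$ are positive, so the support of an optimal distribution covers $U$. By lemma 2 each labeling in this support splits $G_U$ on $U$. It therefore contains every component of $(U,\mathcal M(G_U))$ that it meets. Thus $G_U$ is label-disjoint.

Now let $F$ be any label-disjoint extension. By lemma 2 each list $W$ contains a labeling that splits $G_W$ on $W$. By lemma 3 this labeling also splits $F$ on $W$. Peeling shows that $F$ is resolvable. ∎

### 5.3 Special classes of potentials

#### 5.3.1 Pairwise MRFs

**Corollary 1.** *A pairwise potential has an exact extension if and only if*
$$\theta(p,q)=\alpha_p+\beta_q-c_p[q=\sigma(p)]$$
*for some permutation $\sigma$, reals $\alpha_p,\beta_q$ and $c_p\ge0$.*

*Proof.* Given an exact extension, resolve the list $U$. The parts are pairs $\{(1,p),(2,\sigma(p))\}$, and these are the only possible monomials. Submodularity makes their coefficients nonpositive. Conversely, such pairs form a resolvable family by completion. ∎

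So the pairwise result of [1], [2] is optimal up to unary terms and renaming of labels. In higher orders the class is much larger than permuted $\mathcal P^n$-Potts.

#### 5.3.2 Robust pattern-based potentials

**Corollary 2.** *If the patterns in (4) are pairwise disjoint and $\sum_d\gamma_d\le\sum_\ell v_\ell$, then the natural extension is exact.*

*Proof.* Fix an $m$-list $W$. Call $d$ *active* if the nodes $\ell$ with $(\ell,d_\ell)\notin W$ have total weight less than $\gamma_d$. The term of an inactive pattern vanishes on all subsets of $W$. Thus every monomial in $W$ lies in $d\cap W$ for an active $d$.

The nodes missed by at least one of these sets $d\cap W$ have total weight less than $\sum_d\gamma_d$. Hence some node is missed by none of them. The active patterns have distinct labels there, so there are at most $m$ of them. Apply completion to the sets $d\cap W$, and then theorem 1. ∎

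#### 5.3.3 Label-symmetric potentials

A potential is *label-symmetric* if it is unchanged when one permutation of $\mathcal P$ is applied at all nodes. We consider two conditions on a family $\mathcal H$ of nonempty sets of nodes.

- **(H1)** The intersection graph of $\mathcal H$ is chordal.
- **(H2)** Any $k$ or fewer pairwise intersecting members of $\mathcal H$ have a common node.

**Theorem 3.** *Let $k\ge3$. A label-symmetric potential has an exact extension if and only if*
$$\theta(x)=\sum_{p\in\mathcal P}f(\{i:x_i=p\})\tag{5}$$
*for a submodular $f:2^C\to\mathbb R$ such that $\mathcal M(f)$ satisfies (H1) and (H2). In that case $F(Y)=\sum_pf(\{i:(i,p)\in Y\})$ is exact. If (5) holds for some submodular $f$ whose monomials violate (H1) or (H2), then alternative 2 of theorem 2 holds.*

*Proof.* We use the following lemma, proved in appendix C.

**Lemma 4.** *For $k\ge3$ the family $\{A\times\{p\}:A\in\mathcal H,\ p\in\mathcal P\}$ is resolvable if and only if $\mathcal H$ satisfies (H1) and (H2).*

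Given (5), the extension $F$ is label-disjoint, and its monomials are the sets $A\times\{p\}$ with $A\in\mathcal M(f)$. By lemma 4 and theorems 1 and 2, it remains only to derive (5) from the existence of an exact extension.

Average an exact extension over all permutations of the labels. Each permuted copy is exact and (1) is linear in the function, so the average $\bar F$ is exact. In particular it is label-disjoint.

Suppose a monomial of $\bar F$ contains $(i,p)$ and $(j,q)$ with $p\ne q$. Swapping $q$ with a third label $q'$ gives a monomial containing $(i,p)$ and $(j,q')$. Then $(j,q)$ and $(j,q')$ lie in one component, a contradiction. So each monomial uses a single label. By symmetry, (5) holds with the submodular function
$$f(A)=\bar F(A\times\{p\})-(1-1/k)\bar F(\emptyset),$$
which does not depend on $p$. ∎

**Corollary 3.** *Let $k\ge3$ and $0<Q\le n-1$. The natural extension of the robust $\mathcal P^n$-Potts potential is exact if*
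$$k(\lceil Q\rceil-1)<n.$$
*Otherwise alternative 2 of theorem 2 holds.*

*Proof.* Here $f(A)=\min(0,-\gamma+\gamma(n-|A|)/Q)$. Put $r=\lceil Q\rceil-1$ and $s=n-r\ge2$. We have $f(A)\ne0$ exactly when $|A|\ge s$. So $\mathcal M(f)$ contains all sets of size $s$ and no smaller set. There are three cases.

If $kr<n$, any $k$ monomials have a common node. Then (H1) and (H2) hold.

If $2r<n\le kr$, cover $C$ by at most $k$ sets of size $r$. Their complements are pairwise intersecting monomials with no common node.

If $n\le2r$, then $2s\le n$. Choose three nodes $1,2,3$ and disjoint sets $A,B\subseteq C\setminus\{1,2,3\}$ of size $s-2$. The monomials $A\cup\{1,2\}$, $A\cup\{2,3\}$ and $B\cup\{1,3\}$ violate (H2).

In each case theorem 3 applies. ∎

The experiments of [1] use $Q=n/10$. With this choice the natural extension is exact for every $n\ge2$ when $3\le k\le10$. With their 21 labels, no extension is exact once $n>10$.

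Treating a whole energy as one potential gives a criterion for the absence of an integrality gap.

**Corollary 4.** *Let $k\ge3$, let all hyperedges in $\mathcal C$ have at least two nodes, and let all $\gamma_{C,p}>0$. With the extensions of sec. 4.2, the SMR bound of*
$$E(x)=w(x)-\sum_{C\in\mathcal C}\sum_p\gamma_{C,p}[x_i=p\ \ \forall i\in C]$$
*equals $\min E$ for all $w$ if and only if $\mathcal C$ satisfies (H1) and (H2).*

This follows from lemma 4 and the equivalence (b)⇔(c). The conditions hold, for example, for any family of subtrees of a tree on $\mathcal V$, a class of models with unbounded treewidth.

### 5.4 Additional linear constraints

Exactness is a pointwise identity. Hence the equality of bounds in theorem 1 persists when feasible global linear constraints are added to the LP and relaxed in SMR, as in [1, sec. 4.3].

Relaxing further constraints also repairs sparse potentials outside our class. For an arbitrary set $\mathcal D$ of $t$ patterns consider
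$$\theta(x)=\min\Big(0,\ \min_{d\in\mathcal D}\Big(-\gamma_d+\sum_\ell v_\ell[x_\ell\ne d_\ell]\Big)\Big).\tag{6}$$
Taking all $v_\ell\ge\max_d\gamma_d$ gives every sparse pattern-based potential. The robust $\mathcal P^n$-Potts potential with $Q\le n/2$ also has this form, because at most one of its terms is negative.

The construction combines the switching variables of [24], [25] with indicators of groups, in the spirit of the meta-labels of [8]. Put $\mathcal D_{\ell p}=\{d\in\mathcal D:d_\ell=p\}$. Let $\mathcal S$ consist of $\mathcal D$, its singletons, and the distinct nonempty sets $\mathcal D_{\ell p}$. Introduce binary variables $z_A$ for $A\in\mathcal S$, and represent $\theta$ by
$$\Phi(y,z)=\sum_d\Big(\sum_\ell v_\ell-\gamma_d\Big)z_{\{d\}}-\sum_{\ell,p:\ \mathcal D_{\ell p}\ne\emptyset}v_\ell\,y_{\ell p}\,z_{\mathcal D_{\ell p}}$$
under the constraints
$$z_A=\sum_{d\in A}z_{\{d\}},\qquad A\in\mathcal S,\ |A|\ge2.\tag{7}$$
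There are at most $\min(2^t-t-1,\ 1+nt/2)$ such constraints, and at most one if the patterns are disjoint.

**Theorem 4.** *Consider an energy made of unary terms and potentials of the form (6). Relax (7) together with the consistency constraints. The resulting dual function is evaluated by one graph cut, and its maximum equals the value of the standard LP relaxation.*

*Proof.* The Lagrangian is quadratic and submodular. By sec. 4.1 it suffices to show that $\check\theta$ equals
$$\varphi(y)=\min\{\hat\Phi(y,z):\ z\in[0,1]^{\mathcal S}\text{ satisfies (7)}\}.$$
A binary solution of (7) selects one pattern or none. Hence $\varphi\le\theta$ on labelings. Since $\varphi$ is convex, $\varphi\le\check\theta$.

Conversely, fix $y\in\Delta_C$ and a feasible $z$. Select pattern $d$ with probability $z_{\{d\}}$, and no pattern with probability $1-z_{\mathcal D}$. The selected pattern proposes label $p$ at node $\ell$ with probability $z_{\mathcal D_{\ell p}}$, where $z_\emptyset=0$.

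Given this proposal, draw $x_\ell$ according to a maximal coupling with the distribution $(y_{\ell p})_p$. Then $\mathbb E\,x=y$, and $x_\ell$ and the proposal both equal $p$ with probability $\min(y_{\ell p},z_{\mathcal D_{\ell p}})$. Bounding the minimum in (6) by the selected term gives $\mathbb E\,\theta(x)\le\hat\Phi(y,z)$. Thus $\check\theta\le\varphi$. ∎

For a robust $\mathcal P^n$-Potts potential with $Q\le n/2$ beyond the threshold of corollary 3, one additional multiplier is therefore both necessary and sufficient.

## 6 Conclusion

We have characterized the potentials for which submodular relaxation with one multiplier per node always matches the standard LP relaxation. The criterion depends only on which monomials occur in an extension, and tuning the extension to the instance does not change the class. The negative results concern the encoding by label indicators. Other encodings, such as that of Ishikawa [26], handle other potentials exactly, and we have not classified them.

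## Appendix A. Proof of lemma 2

Subtracting a constant from $G$ and $\theta$, assume $G(\emptyset)=0$. Then $\hat G(u_W)=G(W)/m$. Let $x$ be an optimal random labeling. Since $\mathbb E\,x=u_W$, it is contained in $W$ with probability 1.

Fix $x^0$ in its support. Take a greedy vector $b\le G$ on subsets of $W$, with equality at $W\setminus x^0$ and at $W$. The variable $G(x)-b(x)$ is nonnegative and has expectation $G(W)/m-b(W)/m=0$. Hence
$$G(x^0)=b(x^0)=G(W)-G(W\setminus x^0).\tag{8}$$

The rest is the usual argument for separators of a submodular function [19]. For $A\subseteq x^0$ and $B\subseteq W\setminus x^0$ put
$$h(A,B)=G(A)+G(B)-G(A\cup B).$$
By submodularity, $h$ is nondecreasing in each argument. It vanishes at $(\emptyset,\emptyset)$ and, by (8), at $(x^0,W\setminus x^0)$. So it vanishes identically, and
$$G(Y)=G(Y\cap x^0)+G(Y\setminus x^0)\qquad\text{for all }Y\subseteq W.$$
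By uniqueness of the expansion, no monomial contained in $W$ meets both $x^0$ and $W\setminus x^0$. ∎

## Appendix B. Proof of lemma 3

For an extension $H$ with coefficients $a^H_S$ and distinct $e,g\notin Z$, put
$$\kappa^H_{eg}(Z)=H(Z+e)+H(Z+g)-H(Z+e+g)-H(Z)=-\!\!\sum_{\{e,g\}\subseteq S\subseteq Z+e+g}\!\!a^H_S .$$
This number is nonnegative by submodularity.

Suppose that $x$ splits $G$ but not $F$ on an $m$-list $W$. Then $m\ge2$, and some monomial $S\subseteq W$ of $F$ contains elements $e\in x$ and $g\notin x$. Choose $S$ inclusion-minimal among the monomials in $W$ that contain these two elements. Let $K$ be the component of $(U,\mathcal M(F))$ containing $S$. Since $K$ is a partial labeling, $e$ and $g$ belong to different nodes $i$ and $j$.

Let $e'\ne e$ be an element of $W$ at node $i$, and let $g'=(j,x_j)$. Then $e'\notin x$, $g'\in x$, and neither lies in $K$. Choose a labeling $Z\subseteq W$ of $C\setminus\{i,j\}$ with $Z\cap K=S\setminus\{e,g\}$. This is possible because at each node $W$ has at least two labels and $K$ has at most one.

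Consider
$$\delta=\theta(Z+e+g')+\theta(Z+e'+g)-\theta(Z+e+g)-\theta(Z+e'+g').$$
For every extension $H$ of $\theta$,
$$\delta=\kappa^H_{eg}(Z)+\kappa^H_{e'g'}(Z)-\kappa^H_{eg'}(Z)-\kappa^H_{e'g}(Z).\tag{9}$$

Take $H=F$. The last two terms of (9) vanish, because no monomial joins $K$ to its complement. By the choice of $S$ and $Z$, the first term equals $-a^F_S$. It is nonzero and hence positive. Thus $\delta>0$.

Take $H=G$. Each of the pairs $\{e,g\}$ and $\{e',g'\}$ meets both $x$ and $W\setminus x$, so the first two terms vanish. Thus $\delta\le0$, a contradiction. ∎

## Appendix C. Proof of lemma 4

Name the labels $1,\dots,k$.

**Necessity of (H2).** Let $A_1,\dots,A_r$, with $r\le k$, intersect pairwise and have no common node. The union of the sets $A_j\times\{j\}$ has at most $r-1$ labels at each node, so it lies in an $(r-1)$-list. These $r$ sets conflict pairwise and cannot be placed in $r-1$ labelings.

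**Necessity of (H1).** Let $A_1,\dots,A_r$ be an induced cycle with $r\ge4$, and put $B=A_3\cup\dots\cup A_r$. The cycle has no triangle, so $A_1\cap A_2\cap B=\emptyset$. Hence $A_1\times\{1\}$, $A_2\times\{2\}$ and $B\times\{3\}$ lie in a 2-list.

In a resolution of this list, consecutive sets $A_j\times\{3\}$, $3\le j\le r$, share an element and so lie in the same labeling. That labeling contains $B\times\{3\}$. We would then have three pairwise conflicting sets in two labelings, which is impossible.

**Sufficiency.** Fix an $m$-list $W$. For each label $p$, take the members $A\in\mathcal H$ with $A\times\{p\}\subseteq W$ and group them into connected components. If $B$ is the union of a component, call $B\times\{p\}$ a *block*. Blocks are pairwise disjoint subsets of $W$. Join two blocks if they have a node in common. Adjacent blocks have different labels.

By (H1) there are subtrees $T_A$ of a tree such that $T_A$ meets $T_{A'}$ exactly when $A$ meets $A'$. For each block, the union of the subtrees of its members is again a subtree. Two blocks are adjacent exactly when these unions meet. The graph of blocks is therefore chordal, and hence perfect.

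Consider a clique of blocks. Its labels are distinct, so it has at most $k$ blocks. Their subtrees have a common vertex. In each block choose a member $A$ whose subtree $T_A$ contains this vertex. The chosen members intersect pairwise, so by (H2) they have a common node. All labels of the clique occur in $W$ at that node. Thus the clique has at most $m$ blocks.

It follows that the blocks can be properly coloured with $m$ colours. The union of each colour class is a partial labeling, and these unions are pairwise disjoint. Completion gives the required partition of $W$. ∎
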